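# Source capacity of the DAMAS algorithm and of Covariance Matrix Fitting with random microphone arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed points of the DAMAS algorithm solve a non-negative Covariance Matrix Fitting problem without regularization. We study how many uncorrelated sources they estimate accurately. The $M$ microphones are placed independently at random, and the sources lie on a grid resolved by the aperture, such as a planar grid with spacing of the order of the Rayleigh length, in the near or far field. All orders below are up to logarithmic factors in the grid size.

With high probability, a single array recovers *every* configuration of $M^{3/2}$ sources stably, whereas sidelobe bounds stop at $M$. On a large enough grid, it also recovers *most* configurations of $M^2$ sources, with arbitrary powers. In both cases, for $K\ge M$ sources of comparable powers, $L$ Gaussian snapshots and a known noise no stronger than the signal, the relative error on the power map is at most of order $K/(M\sqrt L)$. When this quantity is below one, no array and no estimator can do better. For thinned lattice arrays in the far field, a bound on the smoothed map is also proven on arbitrarily fine grids, without separation between the sources.

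## 1. Introduction

The DAMAS algorithm of Brooks and Humphreys [2] is a standard tool for removing the array response from beamforming maps. Chardon, Picheral and Ollivier [1] identified its fixed points with the solutions of the Covariance Matrix Fitting (CMF) problem [3], which is a non-negative least-squares problem. They attributed its success to the tendency of such problems to recover sparse vectors without a penalty [4, 5].

This explanation needs hypotheses on the matrix of the problem, and it leaves open how many sources a physical array can handle. The covariance matrix of $M$ microphones contains $M^2$ real numbers. On the other hand, the sidelobes of an irregular array have relative level about $1/M$, so that the sidelobes of $M$ sources can together be as strong as a source.

Several results are known between these two orders. Nested arrays identify of order $M^2$ sources through their algebraic structure [6]. Non-negative covariance fitting is stable for about $M^2$ sources when the steering vectors are independent random vectors [7], which does not hold for Green's functions sampled at $M$ positions.

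Randomly placed sensors have mostly been studied in active imaging, which leads to a closely related matrix. Random scenes are treated in [8]. Hügel, Rauhut and Strohmer [9] proved that $\ell_1$ minimization recovers about $M^2$ targets, provided the scene is fixed before the array is drawn. They left the restricted isometry property open, and noted that their error bound loses a factor $\sqrt K$ for $K$ targets as a result. To our knowledge, the published stability guarantees for randomly placed sensors that cover all scenes at once, such as the sidelobe bound of [10], do not go beyond order $M$.

The obstacle is a lack of randomness. A layout is described by $M$ positions, which is too little for a union bound over the configurations of $K\gg M$ sources.

This article gives three main results, for independent microphone positions and a grid satisfying the resolution condition of Section 2.2. Logarithmic factors are omitted here.

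- The matrix inverted by DAMAS has a restricted isometry property of order $M^{3/2}$. As a consequence, all scenes of this size are recovered stably by the same array.
- Most supports of size up to $M^2$, and up to a fixed fraction of the grid, are recovered stably. This follows from a statement valid for any array with a dominant main lobe: a peak sidelobe level $\mu$ allows about $1/\mu^2$ randomly located sources. In contrast with [11], no random signs are needed. This matters because powers are positive.
- In both regimes, for $K\ge M$ comparable Gaussian sources and a known noise no stronger than the signal, unregularized DAMAS attains the best error rate possible for any array and any estimator.

Whether *all* scenes of about $M^2$ sources are stably recovered by a random array is not settled here.

The proofs use several known ideas: Maurey's random sparsification as applied in [12, 13], chaining with two metrics for a second-order chaos [15], the trade between the order and the constant of a restricted isometry [14], and the use of positivity in place of an $\ell_1$ penalty [4, 7, 16]. The main new step is a covering, in operator norm, of the entrywise squared moduli of cross-spectral matrices (Lemma 2).

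Section 2 describes the model. The point spread matrix is analyzed in Section 3, and the error bounds are derived in Section 4. Their optimality is the subject of Section 5. Section 6 deals with fine grids, and Section 7 concludes. Proofs are gathered in Appendix A.

## 2. Model and random arrays

### 2.1. Model

The microphones are located at $\xi_1,\dots,\xi_M$, and the grid has $N$ points, with $2\le M\le N$. The Green's function of the $j$-th grid point is $d_j(\xi)$, scaled so that $|d_j|\le1$. The $M\times N$ matrix $\mathbf D$ has entries $d_j(\xi_m)$ and columns $\mathbf d_j$.

Uncorrelated sources with powers $\mathbf p\in\mathbb R_+^N$, of total power $P=\|\mathbf p\|_1$, produce the covariance matrix

$$\mathbf R=\mathbf D\operatorname{diag}(\mathbf p)\mathbf D^H+\Sigma,$$

where the noise covariance $\Sigma$ is diagonal and non-negative. Given a Hermitian estimate $\mathbf C$ of $\mathbf R$, the CMF problem is

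$$\min_{\hat{\mathbf p}\in\mathbb R_+^N,\ \hat\Sigma\in\mathcal Z}\ \|\mathbf D\operatorname{diag}(\hat{\mathbf p})\mathbf D^H+\hat\Sigma-\mathbf C\|_F^2. \tag{1}$$

Two cases are considered.

- *Known noise:* $\mathcal Z=\{\Sigma\}$. We set $\sigma^2=0$.
- *Unknown noise:* $\mathcal Z$ is the set of non-negative diagonal matrices. We set $\sigma^2=\operatorname{tr}\Sigma/M$.

By Theorems 1 and 2 of [1], the solutions of (1) are the fixed points of DAMAS. In the first case the algorithm is applied to $\mathbf C-\Sigma$. In the second, the identity matrix is appended to $\mathbf D$. Convergence of the cyclic iterations to a solution follows from [17]. Our bounds hold for every solution, so they also apply to the Lawson–Hanson implementation of [1].

The error $\mathbf E=\mathbf C-\mathbf R$ on the data is measured by its effect on the beamforming map and on the autospectra:

$$\lambda=\max_j\frac{|\mathbf d_j^H\mathbf E\mathbf d_j|}{M^2}+\max_m\frac{|E_{mm}|}{M}.$$

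Let $\mathbf G(\xi)$ be the $N\times N$ matrix with entries $\overline{d_i(\xi)}d_j(\xi)$. With $\odot$ the entrywise product, the normalized point spread matrix with diagonal removal is

$$\mathbf A=\frac1{M(M-1)}\sum_{m\ne n}\mathbf G(\xi_m)\odot\overline{\mathbf G(\xi_n)}. \tag{2}$$

It is real, symmetric and positive semi-definite, with entries bounded by one. For $\mathbf h\in\mathbb R^N$,

$$\|\mathbf h\|_A^2:=\mathbf h^T\mathbf A\mathbf h=\frac1{M(M-1)}\sum_{m\ne n}\big|(\mathbf D\operatorname{diag}(\mathbf h)\mathbf D^H)_{mn}\big|^2. \tag{3}$$

### 2.2. Random arrays

In a *random array*, the $\xi_m$ are independent with a common law $\nu$. We set

$$\Gamma=\mathbb E\,\mathbf G(\xi),\qquad \mathbf A_\infty=\mathbb E\mathbf A=\Gamma\odot\overline\Gamma.$$

The matrix $\mathbf A_\infty$ is the point spread matrix of the filled aperture. The operator norm is written $\|\cdot\|$.

**Assumption 1 (resolved grid).** For some $\beta\ge1$,

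$$\|\Gamma\|\le\beta,\qquad |\Gamma_{jj}|^2-\sum_{i\ne j}|\Gamma_{ij}|^2\ge\frac1\beta\quad\text{for all }j.$$

This condition concerns the aperture and the grid, and does not involve $M$. It holds with $\Gamma=\mathbf I$ for a square aperture in the far field and the Rayleigh grid, which is the geometry of [9]. It also holds for monopoles in the near field.

**Proposition 1.** *Let $\nu$ have a smooth, compactly supported density in a plane. Let the grid points $y_j$ lie in a fixed bounded region of a parallel plane at distance $z_0>0$. For a wavenumber $k$, set*

$$d_j(\xi)=\frac{z_0\,e^{\mathrm ik\,r(\xi-y_j)}}{r(\xi-y_j)},\qquad r(v)=\sqrt{|v|^2+z_0^2}.$$

*There are constants $b$ and $\beta$, independent of $k$, such that Assumption 1 holds whenever the grid points are at least $b/k$ apart.*

*Proof.* See Appendix A.1. □

Throughout, $\ell=\log(eN)$. A statement holds *with overwhelming probability* (w.o.p.) if, for each fixed $a>0$, it holds with probability at least $1-N^{-a}$. The constants implied by $\lesssim$ and $O(\cdot)$, and the small constants $c>0$, may depend on $a$ and $\beta$ only. The restriction of a vector to a set $S$ is $\mathbf h_S$.

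## 3. Properties of the point spread matrix

### 3.1. All supports

Away from the main lobe, the entries of $\mathbf A-\mathbf A_\infty$ have size about $1/M$. Summing their moduli bounds an $M\times M$ submatrix by about one. The next theorem shows that every such submatrix has norm at most about $1/\sqrt M$, as if its entries had independent signs.

**Theorem 1.** *For a random array with $\|\Gamma\|\le\beta$, w.o.p., for all $\mathbf h\in\mathbb R^N$,*

$$|\mathbf h^T(\mathbf A-\mathbf A_\infty)\mathbf h|\lesssim\ell^6\left(\frac{\|\mathbf h\|_2^2}{M^{1/2}}+\frac{\|\mathbf h\|_1^2}{M^{3/2}}\right). \tag{4}$$

*Proof.* See Appendix A.2. □

When $\Gamma=\mathbf I$, the restricted isometry constant of order $K\ge M$ is therefore $O(\ell^6K/M^{3/2})$. More generally, Assumption 1 gives $\mathbf A_\infty\succeq\mathbf I/\beta$. If $\ell^6\le c\sqrt M$, it follows that

$$\|\mathbf h\|_2^2\lesssim\|\mathbf h\|_A^2+\ell^6M^{-3/2}\|\mathbf h\|_1^2\qquad\text{for all }\mathbf h. \tag{5}$$

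### 3.2. Most supports

The second result concerns a given array, random or not. Its hypotheses can be read on the point spread function.

**Theorem 2.** *Assume that $\mathbf A=\mathbf A_0+\mathbf A_1$, where the entries of $\mathbf A_1$ are bounded in modulus by $\mu$, and $\mathbf A_0$ is symmetric with*

$$(A_0)_{jj}-\sum_{i\neq j}|(A_0)_{ij}|\ge\alpha>0\quad\text{for all }j.$$

*Let $\ell\le K\le N/2$. All but a fraction $N^{-a}$ of the sets $S$ of $K$ grid points satisfy, for all $\mathbf h\in\mathbb R^N$,*

$$\|\mathbf h_S\|_1\lesssim\frac1\alpha\sqrt{K\ell+\frac{K^2\|\mathbf A\|}{N}}\ \|\mathbf h\|_A+\left(\frac KN+\frac{\mu\sqrt{K\ell}}{\alpha}\right)\|\mathbf h\|_1. \tag{6}$$

*Proof.* See Appendix A.3. □

## 4. Accuracy of the DAMAS fixed points

Positivity turns inequalities of this type into error bounds.

**Proposition 2.** *Consider any array with $w=\min_j\|\mathbf d_j\|_2^2/M>0$. Assume that a set $S$ satisfies*

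$$\|\mathbf h_S\|_1\le\kappa\|\mathbf h\|_A+\frac w4\|\mathbf h\|_1\qquad\text{for all }\mathbf h\in\mathbb R^N. \tag{7}$$

*Then, for all $\mathbf p$, $\Sigma$ and $\mathbf C$, every solution of (1) satisfies*

$$\|\hat{\mathbf p}-\mathbf p\|_1\lesssim\frac{(\kappa^2+M)\lambda}{w^2}+\frac{\|\mathbf p_{S^c}\|_1+\sigma^2}{w}.$$

*Proof.* See Appendix A.4. □

Our main result follows.

**Theorem 3.** *Under Assumption 1, a random array has the following property w.o.p. For all $\mathbf p$, $\Sigma$ and $\mathbf C$, every solution of (1) satisfies*

$$\|\hat{\mathbf p}-\mathbf p\|_1\lesssim\ell K\lambda+\|\mathbf p_{S^c}\|_1+\sigma^2, \tag{8}$$

*where $S$ can be taken as*

*(a) any set of $K$ grid points, if $M\le K\le cM^{3/2}/\ell^6$;*

*(b) any set of $K$ grid points outside an exceptional fraction $N^{-a}$ of such sets, determined by the array, if $M\le K\le c\min(M^2/\ell^3,N)$.*

*In particular, if the noise is known, $\mathbf C=\mathbf R$, and $\mathbf p$ is supported in such a set, then $\mathbf p$ is the only fixed point of DAMAS.*

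*Proof.* See Appendix A.5. □

The left-hand side of (8) controls the error on the power integrated over any region, as well as the total power of spurious sources. The algorithm needs neither $K$ nor $\lambda$. In case (a), the scene may depend on the array, and $S$ may be chosen as the $K$ strongest points of a distributed source.

*Remark 1.* The term $\sigma^2$ cannot be removed. If $\mathbf D$ consists of distinct rows of a discrete Fourier matrix, then $\mathbf D\mathbf D^H=N\mathbf I$. White noise is then indistinguishable from a uniform map of total power $\sigma^2$. The same example shows that discarding the diagonal of $\mathbf C$ altogether can make the set of solutions unbounded, which the constraint $\hat\Sigma\succeq0$ prevents. A map fitted with diagonal removal does solve (1), with unknown noise, if its predicted autospectra do not exceed the measured ones.

## 5. Performance limits

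We now take for $\mathbf C$ the sample covariance matrix of $L$ independent, centered, circular Gaussian snapshots with covariance $\mathbf R$. The noise is known. For a set $S$ of $K$ points and $p_0>0$, let $\mathcal P(S)$ be the set of maps with values in $[p_0,2p_0]$ on $S$ and zero elsewhere.

**Theorem 4.**

*(i) Under Assumption 1, a random array has the following property w.o.p. Let $S$ be as in case (a) or (b) of Theorem 3, and let $\mathbf p\in\mathcal P(S)$, $\|\Sigma\|\le Kp_0$ and $L\ge\ell$. Then, w.o.p. over the snapshots, every solution of (1) satisfies*

$$\frac{\|\hat{\mathbf p}-\mathbf p\|_1}{P}\lesssim\ell^{5/2}\frac K{M\sqrt L}. \tag{9}$$

*(ii) Consider any array of $M$ microphones, any $\Sigma$, any set $S$ of $K$ points, and any estimator, which may know $S$, $\Sigma$ and $p_0$. For some $\mathbf p\in\mathcal P(S)$, with probability at least $1/8$,*

$$\frac{\|\hat{\mathbf p}-\mathbf p\|_1}{P}\ge\frac1{128}\min\left(1,\frac K{M\sqrt L}\right). \tag{10}$$

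*If $K\ge2M^2$, the right-hand side can be replaced by $1/8$, whatever $L$.*

*Proof.* See Appendix A.6. □

By (ii), a small relative error requires

$$K\lesssim M\min(M,\sqrt L).$$

Under the hypotheses of (i), and on a large enough grid, DAMAS with a random array reaches this limit for most supports, up to logarithms. When $L\le M$, the limit is at most $M^{3/2}$, and it is reached for all supports. This last regime is that of very large arrays.

## 6. Arbitrarily fine grids

DAMAS is often run on grids much finer than the Rayleigh length, where Assumption 1 fails. For a thinned lattice array in the far field, Theorem 1 still controls the map at a fixed multiple of the Rayleigh scale.

Let the $\xi_m$ be independent and uniform on $\{0,\dots,n-1\}^2$. The Green's functions are $d_\theta(\xi)=e^{2\pi\mathrm i\,\xi\cdot\theta}$, with $\theta$ in a finite grid $\Theta\subset(\mathbb R/\mathbb Z)^2$. In this section, $N=n^2\geq M$ counts the resolution cells, and $\ell=\log(eN)$. The size of $\Theta$ is arbitrary.

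With $s=\lfloor n/20\rfloor$ and $W(k)=(1-|k_1|/s)_+(1-|k_2|/s)_+$, the smoothed map is

$$(\mathcal F\mathbf p)_j=\frac1N\sum_{\theta\in\Theta}p_\theta\sum_{k\in\mathbb Z^2}W(k)e^{2\pi\mathrm i\,k\cdot(\theta-j/n)},\qquad j\in\{0,\dots,n-1\}^2.$$

This Fejér smoothing preserves positivity and total power.

**Theorem 5.** *Assume $\ell^6\le c\sqrt M$. W.o.p., for all $\Theta$, $\mathbf p$, $\Sigma$ and $\mathbf C$, every solution of (1) on the grid $\Theta$ satisfies*

$$\|\mathcal F\hat{\mathbf p}-\mathcal F\mathbf p\|_2^2\lesssim\lambda(P+\sigma^2)+M\lambda^2+\ell^6\frac{(P+\sigma^2)^2}{M^{3/2}}. \tag{11}$$

*In particular, if $\mathbf C=\mathbf R$, $\sigma^2\le P$ and $\mathbf p$ has $K$ non-zero entries, with any positions and powers, then*

$$\|\mathcal F\hat{\mathbf p}-\mathcal F\mathbf p\|_2^2\lesssim\frac{\ell^6K}{M^{3/2}}\,\|\mathcal F\mathbf p\|_2^2.$$

*Proof.* See Appendix A.7. □

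## 7. Conclusion

On a grid resolved by the aperture, positivity is enough for DAMAS to estimate many more sources than a random array has microphones. Up to logarithms, stable recovery holds for all supports of size $M^{3/2}$, and for most supports of size $M^2$ when the grid is large enough. For comparable Gaussian sources in a known and moderate noise, the error rate $K/(M\sqrt L)$ cannot be improved by a change of array or of method.

The constants and logarithmic factors were not optimized, so the results describe scaling laws and not numerical limits for a given instrument. Volumetric grids generally violate Assumption 1, and resolution below the Rayleigh length is not addressed. We expect the exponent $3/2$ of Theorem 3(a) to be improvable to $2$, but have not proven it.

## Appendix A. Proofs

We use the scalar Hoeffding, Bernstein and bounded differences inequalities, symmetrization and contraction [20], and the three results below. All matrices have dimensions at most $N$.

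- **Matrix Chernoff** [18]. Let the $\mathbf X_k$ be independent and positive semi-definite, with norms at most $R$. Then $\mathbb P(\|\sum\mathbf X_k\|\ge u)\le N2^{-u/R}$ for $u\ge2e\|\sum\mathbb E\mathbf X_k\|$.
- **Matrix Bernstein** [18]. Let the $\mathbf X_k$ be independent and centered, with norms at most $R$. Assume that $\sum\mathbb E\mathbf X_k\mathbf X_k^H$ and $\sum\mathbb E\mathbf X_k^H\mathbf X_k$ have norms at most $v$. Then $\|\sum\mathbf X_k\|\lesssim\sqrt{v\ell}+R\ell$ w.o.p.
- **Hanson–Wright** [19]. Let $\varepsilon,\varepsilon'$ be independent vectors of random signs and $\mathbf X$ a fixed complex matrix. Then $|\varepsilon^T\mathbf X\varepsilon'|\lesssim\sqrt u\|\mathbf X\|_F+u\|\mathbf X\|$ with probability at least $1-4e^{-u}$.

We also use a *transfer rule*. Let $Z,Z'\geq0$ satisfy $\mathbb E\psi(Z)\le\mathbb E\psi(Z')$ for all convex non-decreasing $\psi$. Assume that $Z'\le N^{10}$ always, and that $Z'\le z$ w.o.p., with $z\ge1$. Then $Z\lesssim z$ w.o.p., because $\mathbb P(Z>2z)\le\mathbb E(Z'-z)_+$.

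### Appendix A.1. Proof of Proposition 1

Constants in this proof depend on the geometry and on $\nu$. The function $r$ is smooth, and its Hessian is uniformly positive definite on bounded sets. For $i\ne j$, consider the phase

$$\xi\mapsto\frac{r(\xi-y_j)-r(\xi-y_i)}{|y_i-y_j|}.$$

On the support of $\nu$, its gradient is bounded away from zero and its derivatives of each order are bounded, uniformly in $i,j$. Three integrations by parts give $|\Gamma_{ij}|\lesssim(k|y_i-y_j|)^{-3}$. Summing over a planar set with separation $b/k$ gives $\sum_{i\ne j}|\Gamma_{ij}|\lesssim b^{-3}$.

The diagonal entries lie in $[\gamma_0,1]$ for some $\gamma_0>0$ independent of $k$. Choose $b$ so that the sum above is at most $\gamma_0/2$. Then $\|\Gamma\|\le3/2$, and the margin in Assumption 1 is at least $3\gamma_0^2/4$.

### Appendix A.2. Proof of Theorem 1

The first lemma is a one-sided variant of known estimates for subsampled Fourier matrices [12, 13]. We write $\mathbf D_T$ for the columns of $\mathbf D$ indexed by $T$.

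**Lemma 1.** *There is $B$ with $1\le B\lesssim\ell^3$ such that, w.o.p., $\|\mathbf D_T\|^2\le BM$ for all $|T|\le M$.*

*Proof.* For $\mathbf z\in\mathbb C^N$, write $z(\xi)=\sum_jz_jd_j(\xi)$. For each dyadic $\tau\in[1/N,1]$, let $\mathcal N_\tau$ be the set of averages of $t$ vectors taken from $\{\pm\mathbf e_j,\pm\mathrm i\mathbf e_j\}$, where $t$ is a large constant times $\ell/\tau^2$. This set has at most $(4N)^t$ elements. By the Chernoff bound, w.o.p., for all $\tau$ and all $\mathbf z'\in\mathcal N_\tau$,

$$\#\{m:|z'(\xi_m)|>\tau/2\}\lesssim M\,\nu(|z'|>\tau/2)+\ell^2/\tau^2. \tag{A.1}$$

Let $\|\mathbf z\|_1=1/2$, so that $\mathbf z$ is a convex combination of the vectors $\pm\mathbf e_j,\pm\mathrm i\mathbf e_j$. Average $t$ independent draws from this combination to obtain $\mathbf z'\in\mathcal N_\tau$. For each $\xi$, Hoeffding's inequality gives $|z(\xi)-z'(\xi)|\le\tau/4$ with probability at least $1-N^{-3}$. Some realization therefore satisfies this bound at all the microphones, and outside a set of $\nu$-measure $1/N$.

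By (A.1) and Chebyshev's inequality,

$$\#\{m:|z(\xi_m)|>\tau\}\lesssim(M\mathbf z^H\Gamma\mathbf z+\ell^2)/\tau^2.$$

We sum over the $O(\ell)$ levels, the values below $2/N$ contributing $O(1)$. By homogeneity,

$$\|\mathbf D\mathbf z\|_2^2\lesssim\ell M\|\mathbf z\|_2^2+\ell^3\|\mathbf z\|_1^2$$

for all $\mathbf z$. Finally, $\|\mathbf z\|_1^2\le M\|\mathbf z\|_2^2$ when $\mathbf z$ is supported in $T$. □

For the next two lemmas, $\mathbf U$ and $\mathbf V$ are fixed matrices with $N$ columns $\mathbf u_j,\mathbf v_j$ and at most $M$ rows. Their entries are bounded by one, and $\|\mathbf U_T\|^2,\|\mathbf V_T\|^2\le BM$ for $|T|\le M$. For real vectors $\mathbf y,\mathbf z$, set

$$\mathbf H(\mathbf y)=\mathbf U\operatorname{diag}(\mathbf y)\mathbf V^H,\qquad\Phi(\mathbf y,\mathbf z)=\mathbf H(\mathbf y)\odot\overline{\mathbf H(\mathbf z)},\qquad\Phi(\mathbf y)=\Phi(\mathbf y,\mathbf y).$$

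Let $\mathcal T$ be the set of real vectors with at most $M$ non-zero entries and Euclidean norm at most one.

**Lemma 2.** *For $1\le t\le M$, the set $\mathcal T$ can be partitioned into $\exp(O(t\ell))$ cells such that any $\mathbf h,\mathbf h'$ in the same cell satisfy*

$$\|\Phi(\mathbf h)-\Phi(\mathbf h')\|_F\lesssim\frac{\ell BM^{3/2}}{\sqrt t},\qquad\|\Phi(\mathbf h)-\Phi(\mathbf h')\|\lesssim\frac{\ell BM^{3/2}}t. \tag{A.2}$$

*Moreover, $\|\Phi(\mathbf h)\|_F\le BM^{3/2}$ on $\mathcal T$.*

*Proof.* **Step 1: deterministic bounds.** Fix $T$ with $|T|\le M$, and $\mathbf y,\mathbf z$ supported in $T$. With $\mathbf f_{ij}=\mathbf u_i\odot\overline{\mathbf u_j}$ and $\mathbf g_{ij}=\mathbf v_i\odot\overline{\mathbf v_j}$,

$$\Phi(\mathbf y,\mathbf z)=\sum_{i,j\in T}y_iz_j\,\mathbf f_{ij}\mathbf g_{ij}^H.$$

For each $i$,

$$\sum_{j\in T}\mathbf f_{ij}\mathbf f_{ij}^H=\operatorname{diag}(\mathbf u_i)\,\overline{\mathbf U_T\mathbf U_T^H}\,\operatorname{diag}(\mathbf u_i)^H\preceq BM\,\mathbf I. \tag{A.3}$$

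The same bound holds when summing over $i$, and for the $\mathbf g_{ij}$. The Cauchy–Schwarz inequality, with $y_i$ attached to $\mathbf f_{ij}$ and $z_j$ to $\mathbf g_{ij}$, gives

$$\|\Phi(\mathbf y,\mathbf z)\|\le BM\|\mathbf y\|_2\|\mathbf z\|_2. \tag{A.4}$$

Next, $\Phi(\mathbf y,\mathbf e_j)=\operatorname{diag}(\overline{\mathbf u_j})\mathbf H(\mathbf y)\operatorname{diag}(\mathbf v_j)$, so that

$$\|\Phi(\mathbf y,\mathbf e_j)\|\le\|\mathbf H(\mathbf y)\|\le BM\|\mathbf y\|_\infty. \tag{A.5}$$

Since $\mathbf H(\mathbf y)\mathbf H(\mathbf y)^H\preceq BM\sum_iy_i^2\mathbf u_i\mathbf u_i^H$, we also have

$$\Phi(\mathbf y,\mathbf e_j)\Phi(\mathbf y,\mathbf e_j)^H\preceq BM\sum_iy_i^2\,\mathbf f_{ij}\mathbf f_{ij}^H.$$

Summing over $j$ with (A.3),

$$\Big\|\sum_{j\in T}\Phi(\mathbf y,\mathbf e_j)\Phi(\mathbf y,\mathbf e_j)^H\Big\|\le B^2M^2\|\mathbf y\|_2^2. \tag{A.6}$$

Exchanging $\mathbf U$ and $\mathbf V$ gives the same bound for the products in the other order. These bounds also apply to $\Phi(\mathbf e_j,\mathbf y)=\overline{\Phi(\mathbf y,\mathbf e_j)}$.

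Finally, for $\mathbf h\in\mathcal T$,

$$\|\mathbf H(\mathbf h)\|_F\le\sqrt B\,M. \tag{A.7}$$

The entries of $\mathbf H(\mathbf h)$ are bounded by $\|\mathbf h\|_1\le\sqrt M$, which proves the last claim of the lemma.

**Step 2: sparsification.** Let $\mathbf h\in\mathcal T$ have support $T$. For $j\in T$, put

$$\pi_j=\min\{1,\ t(h_j^2+1/M)\}.$$

Independently for each $j\in T$, let $y_j=h_j/\pi_j$ with probability $\pi_j$, and $y_j=0$ otherwise. Then $\mathbb E\mathbf y=\mathbf h$, and

$$\operatorname{Var}y_j\le\frac1t,\qquad|y_j-h_j|\le\frac{\sqrt M}t,\qquad\|\mathbf y\|_\infty\le\max\Big(1,\frac{\sqrt M}t\Big).$$

The expected size of the support of $\mathbf y$ is at most $2t$, and $\mathbb E\|\mathbf y\|_2^2\le2M/t$.

Let $\mathbf z$ be an independent copy of $\mathbf y$. By Markov's inequality, with probability at least $7/10$, both supports have size at most $20t$ and $\|\mathbf y\|_2^2\le20M/t$. By the scalar Bernstein inequality, with probability at least $9/10$,

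$$\max_{m,n}|H(\mathbf h-\mathbf y)_{mn}|\lesssim\ell\sqrt{M/t}. \tag{A.8}$$

Assume now that $t\ge\sqrt M$, so that $\|\mathbf y\|_\infty\le1$. We write

$$\Phi(\mathbf h)-\Phi(\mathbf y,\mathbf z)=\sum_{j\in T}(h_j-y_j)\Phi(\mathbf e_j,\mathbf h)+\sum_{j\in T}(h_j-z_j)\Phi(\mathbf y,\mathbf e_j).$$

Apply the matrix Bernstein inequality to the first sum, and to the second conditionally on $\mathbf y$. By (A.5), all the terms have norm at most $BM^{3/2}/t$. By (A.6), the variance parameters are at most $B^2M^2/t$ and $B^2M^2\|\mathbf y\|_2^2/t$. Both are $O(B^2M^3/t^2)$ when $\|\mathbf y\|_2^2\le20M/t$. Outside a further event of probability $2/10$,

$$\|\Phi(\mathbf h)-\Phi(\mathbf y,\mathbf z)\|\lesssim\ell BM^{3/2}/t. \tag{A.9}$$

The failure probabilities add up to less than one, so a pair $(\mathbf y,\mathbf z)$ with all these properties exists.

**Step 3: cells.** Round the entries of $\mathbf y$ and $\mathbf z$ towards zero to multiples of $N^{-3}$. This preserves (A.8), and also (A.9) by (A.4). The rounded pair takes $\exp(O(t\ell))$ possible values. A cell is the set of all $\mathbf h$ assigned to the same pair.

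In a cell, the entries of $\mathbf H(\mathbf h)-\mathbf H(\mathbf h')$ are $O(\ell\sqrt{M/t})$ by (A.8). As the entries of $\Phi(\mathbf h)$ are $|H(\mathbf h)_{mn}|^2$, the first bound in (A.2) follows from (A.7).

The second bound follows from (A.9) when $t\ge\sqrt M$. When $t<\sqrt M$, it follows from (A.4), since $2BM\le2BM^{3/2}/t$. □

**Lemma 3.** *For independent vectors of random signs $\varepsilon,\varepsilon'$, w.o.p.,*

$$\sup_{\mathbf h\in\mathcal T}|\varepsilon^T\Phi(\mathbf h)\varepsilon'|\lesssim\ell^3BM^{3/2}.$$

*Proof.* Let $t$ run over $1,2,4,\dots,t_*$, with $M/2<t_*\le M$. Choose a representative in each cell of each partition, and let $\mathbf h^{(t)}$ represent the cell of $\mathbf h$. With $\mathbf h^{(1/2)}=0$,

$$\Phi(\mathbf h)=\sum_t\big[\Phi(\mathbf h^{(t)})-\Phi(\mathbf h^{(t/2)})\big]+\big[\Phi(\mathbf h)-\Phi(\mathbf h^{(t_*)})\big].$$

The increment of level $t$ takes $\exp(O(t\ell))$ values as $\mathbf h$ varies, and satisfies both bounds in (A.2). Apply the Hanson–Wright inequality with $u$ a large multiple of $t\ell$, and take a union bound. W.o.p., each increment contributes $O(\ell^2BM^{3/2})$, and there are $O(\ell)$ levels.

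The last bracket needs no randomness. Its operator norm is $O(\ell B\sqrt M)$, and $\|\varepsilon\|_2\|\varepsilon'\|_2\le M$. □

**End of the proof.** Put $\mathbf G_m=\mathbf G(\xi_m)$ and $\mathbf G_m^\circ=\mathbf G_m-\Gamma$. By (2),

$$\mathbf A-\mathbf A_\infty=\frac2M\operatorname{Re}\sum_m\mathbf G_m^\circ\odot\overline\Gamma+\frac{\mathbf Y}{M(M-1)},\qquad\mathbf Y=\sum_{m\ne n}\mathbf G_m^\circ\odot\overline{\mathbf G_n^\circ}.$$

The matrix $\mathbf G_m\odot\overline\Gamma$ is $\overline\Gamma$ multiplied on both sides by diagonal contractions, so its norm is at most $\beta$. By the matrix Bernstein inequality, the first term has norm $O(\ell/\sqrt M)$ w.o.p.

For the second term, we decouple as in [21]. Let $I$ be a uniformly random subset of $\{1,\dots,M\}$. Then

$$\mathbf Y=4\,\mathbb E_I\Big[\sum_{m\in I}\mathbf G_m^\circ\odot\overline{\sum_{n\notin I}\mathbf G_n^\circ}\Big].$$

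For fixed $I$, the two sums are independent and centered. Consider the seminorm $\|\mathbf X\|_{\mathcal T}=\sup_{\mathbf h\in\mathcal T}|\mathbf h^T\mathbf X\mathbf h|$. Jensen's inequality and symmetrization of each sum give, for convex non-decreasing $\psi$,

$$\mathbb E\psi(\|\mathbf Y\|_{\mathcal T})\le\mathbb E\psi\Big(16\,\Big\|\sum_{m\in I}\varepsilon_m\mathbf G_m\odot\overline{\sum_{n\notin I}\varepsilon_n'\mathbf G_n}\Big\|_{\mathcal T}\Big).$$

The seminorm on the right is the supremum in Lemma 3, with $\mathbf U$ and $\mathbf V$ the rows of $\mathbf D$ inside and outside $I$. It never exceeds $M^3$. Lemmas 1 and 3 and the transfer rule give $\|\mathbf Y\|_{\mathcal T}\lesssim\ell^6M^{3/2}$ w.o.p.

Hence all principal submatrices of $\mathbf A-\mathbf A_\infty$ of size at most $M$ have norm at most $\eta=O(\ell^6/\sqrt M)$. Split an arbitrary $\mathbf h$ into blocks $\mathbf h_1,\mathbf h_2,\dots$ of $\lfloor M/2\rfloor$ entries, by decreasing magnitude. Each entry of a block is at most the mean magnitude in the previous block, so

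$$\sum_k\|\mathbf h_k\|_2\le\|\mathbf h\|_2+2\|\mathbf h\|_1/\sqrt M.$$

Any two blocks lie in a common set of at most $M$ indices. Therefore $|\mathbf h^T(\mathbf A-\mathbf A_\infty)\mathbf h|\le\eta(\sum_k\|\mathbf h_k\|_2)^2$, which proves (4).

### Appendix A.3. Proof of Theorem 2

Draw independent uniform indices $j_1,j_2,\dots$. Their first $K$ distinct values form a uniformly random set $S$. Until $S$ is complete, each draw is new with probability at least $1/2$. Since $K\ge\ell$, the first $q=O(K)$ draws contain $S$ w.o.p. It is thus enough to bound $\sum_{k\le q}|h_{j_k}|$.

By diagonal dominance, $\|\mathbf A_0^{-1}\|\le1/\alpha$, and the rows of $\mathbf A_0^{-1}$ have $\ell_1$-norm at most $1/\alpha$. Write

$$\mathbf h=\mathbf g-\mathbf F\mathbf h,\qquad\mathbf g=\mathbf A_0^{-1}\mathbf A\mathbf h,\qquad\mathbf F=\mathbf A_0^{-1}\mathbf A_1.$$

The entries of $\mathbf F$ are bounded by $\mu/\alpha$.

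**First term.** Let $\mathbf b_j$ be the $j$-th row of $\mathbf A_0^{-1}\mathbf A^{1/2}$, so that $g_j=\mathbf b_j\mathbf A^{1/2}\mathbf h$. Since $|A_{ij}|\le1$, we have $\|\mathbf b_j\|_2^2\le\alpha^{-2}$. The average of the matrices $\mathbf b_j^T\mathbf b_j$ has norm at most $\|\mathbf A\|/(N\alpha^2)$. By the matrix Chernoff and Cauchy–Schwarz inequalities, w.o.p., for all $\mathbf h$,

$$\sum_{k\le q}|g_{j_k}|\lesssim\alpha^{-1}\sqrt{K\ell+K^2\|\mathbf A\|/N}\ \|\mathbf h\|_A. \tag{A.10}$$

**Second term.** Define

$$Z=\sup_{\|\mathbf h\|_1\le1}\Big(\sum_{k\le q}|(\mathbf F\mathbf h)_{j_k}|-\frac qN\|\mathbf F\mathbf h\|_1\Big).$$

Symmetrization, followed by contraction to remove the absolute values, gives

$$\mathbb EZ\le2\,\mathbb E\max_i\Big|\sum_{k\le q}\varepsilon_kF_{j_ki}\Big|\lesssim\frac\mu\alpha\sqrt{K\ell}.$$

Changing one index changes $Z$ by at most $\mu/\alpha$. By the bounded differences inequality, $Z\lesssim(\mu/\alpha)\sqrt{K\ell}$ w.o.p. Finally,

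$$\|\mathbf F\mathbf h\|_1\le\|\mathbf h\|_1+\|\mathbf g\|_1\le\|\mathbf h\|_1+\alpha^{-1}\sqrt{N\|\mathbf A\|}\,\|\mathbf h\|_A.$$

Combining these bounds with (A.10) proves (6).

### Appendix A.4. Proof of Proposition 2

Set

$$\mathbf h=\hat{\mathbf p}-\mathbf p,\qquad\Delta=\mathbf D\operatorname{diag}(\mathbf h)\mathbf D^H+\hat\Sigma-\Sigma,\qquad\delta=\|\Delta\|_F/M.$$

By (3), $\|\mathbf h\|_A^2\le2\delta^2$.

The fitted matrix is the projection of $\mathbf C$ on a closed convex set that contains $\mathbf R$. Hence $\|\Delta\|_F^2\le\operatorname{tr}(\mathbf E\Delta)$. Splitting $\mathbf E$ into its off-diagonal and diagonal parts,

$$\operatorname{tr}(\mathbf E\Delta)=\sum_jh_j\,\mathbf d_j^H\mathbf E_{\rm off}\mathbf d_j+\sum_mE_{mm}\Delta_{mm}\le M^2\lambda\|\mathbf h\|_1+M^{5/2}\lambda\delta.$$

It follows that

$$\delta^2\le2\lambda\|\mathbf h\|_1+M\lambda^2. \tag{A.11}$$

Let $w_j=\|\mathbf d_j\|_2^2/M\in[w,1]$. Since $\operatorname{tr}\Delta\le\sqrt M\|\Delta\|_F$ and $\operatorname{tr}(\Sigma-\hat\Sigma)\le M\sigma^2$, we have $\sum_jw_jh_j\le\sigma^2+\sqrt M\delta$. With $h_j^-=\max(-h_j,0)$, this gives

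$$w\|\mathbf h\|_1\le\sigma^2+\sqrt M\delta+2\sum_jh_j^-. \tag{A.12}$$

Positivity of $\hat{\mathbf p}$ implies $h_j^-\le p_j$, so that $\sum_jh_j^-\le\|\mathbf h_S\|_1+\|\mathbf p_{S^c}\|_1$. Using (7),

$$\frac w2\|\mathbf h\|_1\le\sigma^2+2\|\mathbf p_{S^c}\|_1+(\sqrt M+3\kappa)\delta.$$

By (A.11), $\delta\le\sqrt{2\lambda\|\mathbf h\|_1}+\sqrt M\lambda$. Young's inequality absorbs the square root into the left-hand side, and the result follows.

### Appendix A.5. Proof of Theorem 3

In both cases, the range of $K$ is empty unless $M\ge\ell^3/c$. Let $\hat\Gamma=\mathbf D^H\mathbf D/M$. By Hoeffding's inequality, w.o.p.,

$$\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|\lesssim\sqrt{\ell/M}. \tag{A.13}$$

As $\Gamma_{jj}\ge\beta^{-1/2}$, this gives $w\ge\beta^{-1/2}/2$. By Proposition 2, it remains to prove (7) with $\kappa^2\lesssim K\ell$.

**Case (a).** The conditions on $K$ imply $\ell^6\le c\sqrt M$, so (5) applies. Then

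$$\|\mathbf h_S\|_1\le\sqrt K\|\mathbf h\|_2\lesssim\sqrt K\|\mathbf h\|_A+\sqrt{K\ell^6M^{-3/2}}\ \|\mathbf h\|_1.$$

This is (7) when $c$ is small enough.

**Case (b).** We check the hypotheses of Theorem 2. By (2), $A_{ij}$ differs from $|\hat\Gamma_{ij}|^2$ by at most $1/(M-1)$. With (A.13) and Young's inequality,

$$|A_{ij}-(A_\infty)_{ij}|\le\frac{(A_\infty)_{ij}}{4\beta}+\mu,\qquad\mu=O(\ell/M).$$

We can thus write $\mathbf A=\mathbf A_\infty+\mathbf X+\mathbf A_1$, where $\mathbf X$ is symmetric, $|X_{ij}|\le(A_\infty)_{ij}/(4\beta)$, and $|(A_1)_{ij}|\le\mu$. By Assumption 1, the row sums of $\mathbf A_\infty$ are at most $2$. The matrix $\mathbf A_0=\mathbf A_\infty+\mathbf X$ is therefore diagonally dominant with margin $\alpha=1/(2\beta)$.

To bound $\|\mathbf A\|$, take $I$ and $\mathbf U$ as in Appendix A.2. Then

$$M(M-1)\mathbf A=4\,\mathbb E_I\sum_{n\notin I}(\mathbf U^H\mathbf U)\odot\overline{\mathbf G_n}.$$

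For fixed $I$, the matrix Chernoff inequality gives $\|\mathbf U\|^2\lesssim M+N\ell$ w.o.p. Conditionally on $\mathbf U$, the terms of the sum are independent and positive semi-definite, with norm at most $\|\mathbf U\|^2$. Each has mean $\sum_{m\in I}\mathbf G_m\odot\overline\Gamma$, of norm at most $\beta M$. A second application bounds the sum by $O(M^2+N\ell^2)$ w.o.p. By Jensen's inequality and the transfer rule,

$$\|\mathbf A\|\lesssim1+N\ell^2/M^2\qquad\text{w.o.p.}$$

In (6), the coefficient of $\|\mathbf h\|_A$ is now $O(\sqrt{K\ell})$. The coefficient of $\|\mathbf h\|_1$ is $O(K/N+\sqrt{K\ell^3}/M)$, which is below $w/4$ when $c$ is small enough. This proves (7).

### Appendix A.6. Proof of Theorem 4

**(i)** For a fixed vector $\mathbf v$, the variable $\mathbf v^H\mathbf C\mathbf v$ is $\mathbf v^H\mathbf R\mathbf v$ times the mean of $L$ independent standard exponential variables. Apply Bernstein's inequality to the $\mathbf d_j$ and to the coordinate vectors. As $L\ge\ell$, w.o.p.,

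$$\lambda\lesssim\sqrt{\frac\ell L}\left(\max_j\frac{\mathbf d_j^H\mathbf R\mathbf d_j}{M^2}+\frac{P+\|\Sigma\|}M\right).$$

By (A.13) and $\sum_i|\Gamma_{ij}|^2\le2$,

$$\frac{\mathbf d_j^H\mathbf R\mathbf d_j}{M^2}\le\sum_ip_i|\hat\Gamma_{ij}|^2+\frac{\|\Sigma\|}M\lesssim\|\mathbf p\|_\infty+\frac{\ell P+\|\Sigma\|}M.$$

Here $\|\mathbf p\|_\infty\le2P/K\le2P/M$ and $\|\Sigma\|\le P$. Hence $\lambda\lesssim\ell^{3/2}P/(M\sqrt L)$, and (8) gives (9).

**(ii)** We use Assouad's method [22]. Let $\mathbf R_0=p_0\sum_{j\in S}\mathbf d_j\mathbf d_j^H+\Sigma$. All the covariance matrices of the class have the same range, and inverses are taken on this range. Since

$$\sum_{j\in S}p_0\,\mathbf d_j^H\mathbf R_0^{-1}\mathbf d_j\le M,$$

the terms of this sum are at most $2M/K$ on a set $J$ of at least $K/2$ indices.

Put $\gamma=\min(1,K/(4M\sqrt L))$. Consider the maps with $p_j\in\{p_0,(1+\gamma)p_0\}$ on $J$ and $p_j=p_0$ on $S\setminus J$. Two such maps that differ only at $j$ have covariances $\mathbf R\succeq\mathbf R_0$ and $\mathbf R+\gamma p_0\mathbf d_j\mathbf d_j^H$. The Kullback–Leibler divergence of the second law of the data from the first is

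$$L\big(x-\log(1+x)\big)\le\frac{Lx^2}2\le\frac18,\qquad x=\gamma p_0\,\mathbf d_j^H\mathbf R^{-1}\mathbf d_j\le\frac{2\gamma M}K.$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

Clip the estimates on $J$ to $[p_0,(1+\gamma)p_0]$, which cannot increase the error. For a uniformly chosen map of the family, each index of $J$ contributes an expected error of at least $3\gamma p_0/8$. For some map, the error on $J$ thus has mean at least $3K\gamma p_0/16$. This error never exceeds $K\gamma p_0$, so it is at least $K\gamma p_0/16$ with probability at least $1/8$. As $P\le2Kp_0$, this proves (10).

Assume now that $K\ge2M^2$. The kernel of $\mathbf h\mapsto\mathbf D\operatorname{diag}(\mathbf h)\mathbf D^H$ on $\mathbb R^S$ has dimension at least $K/2$. A vertex $\mathbf h$ of its intersection with $[-1,1]^S$ has at least $K/2$ entries equal to $\pm1$. The two maps with values $p_0(3\pm h_j)/2$ on $S$ belong to $\mathcal P(S)$ and produce the same law of the data. Their $\ell_1$ distance is at least $Kp_0/2$. For one of them, the error is at least $Kp_0/4\ge P/8$ with probability at least $1/2$.

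### Appendix A.7. Proof of Theorem 5

For small $c$, the hypothesis forces $n\ge40$. Let $Q=\{0,\dots,n-s\}^2$, and consider the auxiliary Green's functions

$$\tilde d_j(\xi)=\mathbf 1_Q(\xi)\,e^{2\pi\mathrm i\,\xi\cdot j/n},\qquad j\in\{0,\dots,n-1\}^2.$$

Their matrix $\tilde\Gamma$ is an orthogonal projection with constant diagonal $q=|Q|/N\ge0.9$. Hence $\sum_i|\tilde\Gamma_{ij}|^2=q$, and the margin in Assumption 1 is $2q^2-q\geq1/2$. Inequality (5) therefore holds w.o.p. for the associated matrix $\tilde{\mathbf A}$. This event does not depend on $\Theta$.

Let $\mathbf h=\hat{\mathbf p}-\mathbf p$ and $\mathbf z=\mathcal F\mathbf h$. For $\xi,\xi'\in Q$, the coordinates of $\xi-\xi'$ have modulus at most $n-s$. No other point of its class modulo $n$ lies in the support of $W$. Discrete Fourier inversion gives

$$\sum_jz_j\,\tilde d_j(\xi)\overline{\tilde d_j(\xi')}=W(\xi-\xi')\sum_{\theta\in\Theta}h_\theta\,d_\theta(\xi)\overline{d_\theta(\xi')}.$$

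The left-hand side vanishes when $\xi$ or $\xi'$ is outside $Q$. Since $0\le W\le1$, equation (3) gives $\|\mathbf z\|_{\tilde A}^2\le\|\mathbf h\|_A^2\le2\delta^2$, with $\delta$ as in Appendix A.4. Moreover, $\|\mathbf z\|_1\le\|\mathbf h\|_1$.

Inequalities (A.11) and (A.12) hold on any grid, here with $w=1$. They yield

$$\|\mathbf h\|_1\le2P+\sigma^2+\sqrt M\delta,\qquad\delta^2\lesssim\lambda(P+\sigma^2)+M\lambda^2.$$

Applying (5) to $\mathbf z$, and using $\ell^6\le c\sqrt M$, proves (11).

Finally, the vectors $\mathcal F\mathbf e_\theta$ are non-negative, and Parseval's identity gives $\|\mathcal F\mathbf e_\theta\|_2^2=N^{-1}\sum_kW(k)^2\gtrsim1$. For $K$ sources, it follows that $\|\mathcal F\mathbf p\|_2^2\gtrsim\|\mathbf p\|_2^2\ge P^2/K$, which proves the last claim.
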